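\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\<{\langle}
\def\>{\rangle}
\def\tr{\mathrm{tr}\,}
\def\Tr{\mathrm{Tr}\,}
\def\id{\mathrm{id}}
\def\one{\mathbf{1}}
\def\EE{\mathbb{E}}
\def\KK{\mathbb{K}}
\def\LL{\mathbb{L}}
\def\PP{\mathbb{P}}
\def\Hom{\mathrm{Hom}}
\def\End{\mathrm{End}}
\def\Herm{\mathrm{Herm}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\topic}[1]{\vspace{3mm}\noindent\textsc{#1}}

\title{Why the Dyson index is 1, 2, 4 or 8 beyond rank two: quadratic regression and Jordan algebras in tensor categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Letac and Weso{\l}owski showed that linear and quadratic regressions of $X$ on $X+Y$ create a Euclidean Jordan algebra. We study these regressions for formal laws, whose moments are tensors in an arbitrary rigid symmetric tensor category over $\mathbb{C}$. There is no positivity, and dimensions may be any complex numbers. Under a formal version of irreducibility, we classify the solutions up to a tensor functor, which preserves all scalar moments. They are the Wishart laws on three families of matrix algebras, on spin factors, on the Albert algebra and on the superalgebras $D_t$ and $K_{10}$. The algebraic core is a Jordan--von Neumann--Wigner theorem in such categories, for Jordan algebras with a nondegenerate trace form on which the operator $x\otimes x\mapsto\PP(x)$ is invertible and algebraic. It gives the exact list of the possible ranks $r$ and Dyson indices $d\ne0$. If $r>2$ and $d>0$, then $d\in\{1,2,4\}$ or $(r,d)=(3,8)$.
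\end{abstract}

\section{Introduction}

Let $V$ be a simple Euclidean Jordan algebra with rank $r\ge2$ and Peirce constant $d=2d'$. For Hermitian matrices with real, complex or quaternionic entries, $d$ is the Dyson index $1$, $2$ or $4$. Take independent Wishart variables $X$ and $Y$ in $V$, with a common scale and with shapes $p$ and $p'$. The quadratic forms on $V$ make up a direct sum $\mathcal{Q}_1\oplus\mathcal{Q}_2$ such that
\begin{equation}\label{reg}
\EE(X|X+Y)=a(X+Y),\qquad \EE(q(X)|X+Y)=b_i\,q(X+Y)\quad(q\in\mathcal{Q}_i),
\end{equation}
where
\begin{equation}\label{abb}
a=\frac{p}{p+p'},\qquad b_1=a\,\frac{p+1}{p+p'+1},\qquad b_2=a\,\frac{p-d'}{p+p'-d'}.
\end{equation}
Letac and Weso{\l}owski (2010), quoted below as L.-W., proved a converse on a bare real vector space. For irreducible laws with Laplace transforms, conditions (\ref{reg}) with any number $k\ge2$ of subspaces force $k=2$ and produce the Jordan algebra. They also noted that $d$ is a rational function of $a,b_1,b_2$, and they found $\dim\mathcal{Q}_1$ and $\dim\mathcal{Q}_2$ as rational functions of $r$ and $d$.

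These formulas make sense for general $r$ and $d$, and the eigenvalues of a Wishart matrix have a natural law for every $d>0$. One is tempted to look for the matrices themselves. By L.-W.\ they cannot be ordinary random vectors. This does not exclude a consistent calculus of their moments. Matrices of order $r=\pi$ are not ordinary random vectors either, yet for $d=1$ they have such a calculus: apply Wick's formula and give each closed loop of indices the value $\pi$. Can $d$ be interpolated in the same way as $r$?

We show that, for $r>2$ and $d>0$, it cannot. The setting for a calculus of this kind is a symmetric tensor category, and we solve (\ref{reg}) in every such category over $\mathbb{C}$, for every $k$. We assume that the covariance is invertible, that $a\ne0,1$ and that $b_i\ne a,a^2$, as is the case in L.-W. The solutions are classified after applying a tensor functor, which changes no scalar moment. They are the interpolations of the classical Wishart laws, the Wishart laws on the Albert algebra, and Wishart laws on two kinds of superalgebras. One of these has rank $4/3$ and Dyson index $3$.

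The classical structure theory starts from a primitive idempotent, which the spectral theorem supplies. Here there is no spectral theorem, and the unit may be the only nonzero idempotent. Our substitute is the Wishart law with shape $d'$. For it $b_2=0$, so it is formally carried by the elements of rank one. Unless its Laplace transform is a polynomial, integration against it proves that a primitive idempotent can be adjoined without contradiction. If the transform is a polynomial, it gives a Cayley--Hamilton equation instead.

The results are stated in Section 3 and discussed in Section 4. Section 5 explains why $k\le2$, Section 6 constructs idempotents, and Section 7 completes the classification.

\section{Some history of the subject}

\textsc{Regression and Jordan algebras.} The simple Euclidean Jordan algebras were listed by Jordan, von Neumann and Wigner (1934). Casalis (1991) showed that a homogeneous quadratic variance function defines a Euclidean Jordan algebra. The first step of our proof is a formal version of her argument. The identities (\ref{reg}) for Wishart laws are due to Letac and Massam (1998). In L.-W.\ the equality $k=2$ comes from the known structure of simple Euclidean algebras. Its geometric counterpart is the computation by Calabi and Vesentini (1960) of the two curvature eigenvalues of a bounded symmetric domain.

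\topic{General Dyson index.} Dumitriu and Edelman (2002) gave tridiagonal models for the eigenvalues at every $d>0$. Dubbs, Edelman, Koev and Venkataramana (2013) treated Wishart eigenvalues with a general covariance. Edelman (2010) proposed to reason with ``ghost'' Gaussian entries of dimension $d$, and to regard the eigenvalues as their shadows. The real and quaternionic moment formulas are exchanged by a change of sign of the dimension; see Bryc and Pierce (2009).

\topic{Algebras in tensor categories.} Orthogonal and general linear objects of any complex dimension are described in Deligne (2007). Rost (1996) proved by tensor calculus that composition algebras cannot be interpolated. For Jordan algebras of rank three, Cvitanovi\'c (2008) and Gandhi, Savage and Zainoulline (2021) studied diagram categories depending on a parameter. Computer calculations by Thurston (2004), and certified ones by Westbury (2026), show that only finitely many values of this parameter are consistent. These are the closest results that we know. They concern the line $r=3$, with a cubic Cayley--Hamilton identity among the axioms. Simple Jordan superalgebras of finite dimension were classified by Kac (1977), with a series added later by Kantor.

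\topic{Borrowed methods.} Lemma 5.1 is Deligne's (2002) method of splitting off even and odd lines. The reversal argument in Lemma 6.2 comes from the theory of Jordan algebras of capacity two, and Clifford algebras have long been used in Peirce decompositions. For both, see Jacobson (1968) and McCrimmon (2004).

\section{Main result}

A \emph{tensor category} is here an essentially small, additive, idempotent complete, rigid symmetric monoidal category whose ring of scalars $\KK=\End(\one)$ is an algebraically closed field containing $\mathbb{C}$. It need not be abelian, and its morphism spaces may have infinite dimension. We start from such a category $\mathcal{C}$ with $\KK=\mathbb{C}$. We write $\Tr$ for the categorical trace and $\dim A=\Tr\id_A$. An object is \emph{orthogonal} or \emph{symplectic} if it is given with a nondegenerate symmetric or alternating form. An \emph{odd line} is an object $\Pi$ such that $\Pi\otimes\Pi\cong\one$, with symmetry $-1$. It allows us to regard super vector spaces as objects.

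An \emph{element} of an object $V$ is a morphism $\one\to V$. To compute with a \emph{variable} $x\in V$ is to work in the category $\mathcal{C}[x]$, which has the same objects as $\mathcal{C}$ and the morphism spaces
$$\Hom_{\mathcal{C}[x]}(A,A')=\bigoplus_{m\ge0}\Hom_{\mathcal{C}}(S^mV\otimes A,A').$$
The element $x$ is $\id_V$, placed in degree one. Thus an identity with variables means its polarized form in $\mathcal{C}$. Formal series, derivatives and substitutions are defined as usual. For an orthogonal object, $\sum x_\alpha\otimes x^\alpha$ denotes the inverse of the form; no basis is implied.

An \emph{extension} is a linear symmetric monoidal functor to another tensor category, whose field may be larger. We give an object and its image the same name. An extension is injective on scalars. A morphism $\phi$ that it kills is therefore \emph{negligible}, which means that $\Tr(\psi\phi)=0$ for all $\psi$.

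A \emph{formal law} on $V$ is a formal series $L_X(\theta)$ in $\theta\in V^*$ with $L_X(0)=1$. For a polynomial $\phi$ we put $\EE(\phi(X)e^{\<\theta,X\>})=\phi(\partial/\partial\theta)L_X(\theta)$. Independence means that the joint series is the product. The relation $\EE(\phi(X)|X+Y)=\psi(X+Y)$ means that $\phi(X)$ and $\psi(X+Y)$ have the same expectation after multiplication by $e^{\<\theta,X+Y\>}$.

A \emph{metric Jordan algebra} is an object $J$ with a commutative product, a unit $e$ and a linear form $\mathrm{tr}$, subject to two conditions. The multiplication operators satisfy $[\LL(x),\LL(x^2)]=0$. The form $\<x,y\>=\tr(xy)$ is nondegenerate and makes every $\LL(x)$ self-adjoint. Put
$$\PP(x,y)=\LL(x)\LL(y)+\LL(y)\LL(x)-\LL(xy),\qquad\PP(x)=\PP(x,x).$$
We identify $S^2J$ with the self-adjoint operators on $J$, so that $x\otimes x$ is $y\mapsto\<x,y\>x$. As in L.-W., the endomorphism $\Psi$ of $S^2J$ is defined by
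$$\Psi(x\otimes x)=\PP(x).$$
We call $J$ \emph{regular} if $\Psi$ is annihilated by a polynomial with nonzero constant term. When $\End(S^2J)$ has finite dimension, this just says that $\Psi$ is invertible. We say that $J$ has \emph{type} $(r,d)$ if
\begin{equation}\label{type}
\tr e=r,\qquad(\Psi-1)(\Psi+d')=0,\qquad d'=d/2.
\end{equation}
Multiplying the trace by $\lambda$ divides $\Psi$ by $\lambda$. For $d\neq0$, the choice $\lambda=-d'$ gives the \emph{duality}
\begin{equation}\label{dual}
(r,d)\longleftrightarrow(-rd/2,\ 4/d).
\end{equation}
The Wishart laws with shape $p$ and scalar scale $s$ are given by $\EE e^{\tr(\theta X)}=\det(e-s\theta)^{-p}$, where
$$\det(e-\theta)^{-p}=\exp\Big(p\sum_{j\ge1}\frac{\tr\theta^j}{j}\Big).$$

The \emph{standard algebras} are those of the following table. Here $\Herm(E)$ is the self-adjoint part of $E\otimes E^*$, and the matrix algebras have the product $\frac12(xy+yx)$. The types are checked at the end of Section 5.

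\begin{center}
\begin{tabular}{lll}
algebra & data & type\\ \hline
$\Herm(E)$ & $E$ orthogonal & $(\dim E,\ 1)$\\
$E\otimes E^*$ & $E$ arbitrary & $(\dim E,\ 2)$\\
$\Herm(E)$ & $E$ symplectic & $(\frac12\dim E,\ 4)$\\
spin factor $\one\oplus E$ & $E$ orthogonal, $\dim E\ne1$ & $(2,\ \dim E-1)$\\
$D_t$, $t\ne0$ & superalgebra of dimension $2|2$ & $(1+1/t,\ -2t)$\\
Kac's $K_{10}$ & superalgebra of dimension $6|4$ & $(4/3,\ 3)$\\
Albert algebra & algebra of dimension $27$ & $(3,\ 8)$
\end{tabular}
\end{center}

\noindent Recall that $D_t$ is spanned by orthogonal idempotents $c_1,c_2$ and odd elements $\xi,\eta$, with $c_i\xi=\xi/2$, $c_i\eta=\eta/2$ and $\xi\eta=c_1+tc_2$.

\head{Theorem 3.1} Let $V\ne0$ be an object of $\mathcal{C}$ and let $S^2V^*=\mathcal{Q}_1\oplus\cdots\oplus\mathcal{Q}_k$. Let $X$ and $Y$ be independent with formal laws on $V$, the covariance of $X$ being invertible. Suppose that (\ref{reg}) holds with $a\ne0,1$ and with distinct numbers $b_1,\ldots,b_k$, all different from $a$ and $a^2$. Then there is an extension in which
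\begin{enumerate}
\item $V$ is nonzero and at most two of the $\mathcal{Q}_i$ are nonzero;
\item $V$ has the structure of a standard algebra;
\item $X$ and $Y$ are Wishart for this structure, with the same scale.
\end{enumerate}

This will follow from a statement about algebras.

\head{Theorem 3.2} Every nonzero regular metric Jordan algebra in $\mathcal{C}$ becomes, in some extension and after rescaling its trace, isomorphic to a nonzero standard algebra.

\head{Theorem 3.3} Let $r,d\in\mathbb{C}$ with $d\ne0$. A nonzero metric Jordan algebra of type $(r,d)$ exists in some tensor category if and only if one of the following holds:
\begin{enumerate}
\item $d\in\{1,2,4\}$;
\item $r\in\{1,\ 2,\ -2/d,\ -4/d,\ 1-2/d\}$;
\item $(r,d)$ is one of $(3,8)$, $(4/3,3)$, $(-12,1/2)$, $(-2,4/3)$.
\end{enumerate}
In particular, if $r>2$ and $d>0$, then $d\in\{1,2,4\}$ or $(r,d)=(3,8)$.

\head{Proof of Theorem 3.1, from Theorem 3.2.} Let $\kappa=\log L_X$. The linear regression gives $\log L_{X+Y}=\kappa/a$. As in L.-W., the quadratic regression then reads
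$$q(\partial/\partial\theta)\kappa=\lambda_i\,q(\kappa')\quad(q\in\mathcal{Q}_i),\qquad\lambda_i=\frac{b_i-a^2}{a(a-b_i)}.$$
The $\lambda_i$ are distinct and nonzero. Let $\Psi\in\End(S^2V)$ act by $\lambda_i$ on $\mathcal{Q}_i^*$. Define $\PP(x)=\Psi(x\otimes x)$, a symmetric map from $V^*$ to $V$, and let $\PP(x,y)$ be its polarization. We have obtained
\begin{equation}\label{ric}
\kappa''=\PP(\kappa').
\end{equation}
Put $e=\kappa'(0)$, identify $V^*$ with $V$ by the covariance $\PP(e)$, and set $\LL(x)=\PP(e,x)$.

Differentiation of (\ref{ric}) shows that $\PP(m,\PP(m)u)v$ is symmetric in $u,v$ when $m=\kappa'(\theta)$. The series $\theta\mapsto\kappa'(\theta)-e$ is invertible for composition, so we may take $m=e+x$ with $x$ a variable. Separating the degrees in $x$, we find that each of
$$\LL(u)v,\qquad 2\LL(\LL(x)u)v+\PP(x,u)v,$$
$$\LL(\PP(x)u)v+2\PP(x,\LL(x)u)v,\qquad\PP(x,\PP(x)u)v$$
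is symmetric in $u,v$. By the first, $uv=\LL(u)v$ is a commutative product with unit $e$. Setting one of $u,v$ equal to $e$ in the other three gives, in turn,
$$\PP(x,u)e=xu,\qquad\PP(x)=2\LL(x)^2-\LL(x^2),\qquad\PP(x,x^2)=\LL(x)\PP(x).$$
The left side of the last equality is self-adjoint. So $\LL(x)$ commutes with $\PP(x)$, and hence with $\LL(x^2)$. Thus $V$, with the trace $\<e,\cdot\>$, is a regular metric Jordan algebra.

By (\ref{ric}), the series $m(s)=\kappa'(s\theta)$ solves $m'=\PP(m)\theta$ with $m(0)=e$. Therefore $\kappa'(\theta)=\sum_{j\ge0}\theta^j$. This gives $L_X=\det(e-\theta)^{-1}$ and $L_Y=\det(e-\theta)^{-(1-a)/a}$. Rescaling the trace only changes the shapes and the common scale. Now apply Theorem 3.2, and note that $\Psi$ has at most two eigenvalues on a standard algebra. \hfill$\square$

\section{Comments}

\begin{enumerate}
\item The hypothesis $b_i\ne a^2$ plays the part of irreducibility. If $X$ has two independent components, the product of a linear form in the first and a linear form in the second has regression coefficient $a^2$. Conversely, the irreducible probability laws of L.-W.\ satisfy $b_2<a^2<b_1<a$.

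\item An extension can lose negligible morphisms only. If $\mathcal{C}$ has none except zero, for instance if it is semisimple, every extension is faithful. Then at most two $\mathcal{Q}_i$ are nonzero in $\mathcal{C}$ itself, and $V$ is a form of a standard algebra. In all cases, every scalar obtained by contracting moments of independent copies of $X$ and $Y$ has the same value as in a standard model.

\item When $k=2$, let $m$ and $\Sigma$ be the mean and the covariance of $X$. Multiplying the trace in the above proof by $\lambda_1$ gives the type
$$r=\lambda_1\<\Sigma^{-1}m,m\>,\qquad d=-\frac{2\lambda_2}{\lambda_1}=2\,\frac{(a-b_1)(a^2-b_2)}{(b_1-a^2)(a-b_2)}.$$
The second formula is that of L.-W. Theorem 3.3 restricts these two numbers. Conversely, on an algebra of type $(r,d)$ with $d\ne0,-2$, Wishart laws with generic shapes satisfy (\ref{reg}) and (\ref{abb}).

\item Here is the consequence for ghost matrices. Represent the cumulant tensors and the projections onto the $\mathcal{Q}_i$ by vertices, and the inverse covariance by edges. Suppose that a rule gives a number to each closed graph, with value $1$ on the empty graph, and respects the symmetries, the projection identities, the value of $r$ and (\ref{reg}) wherever they are inserted. Then graphs with loose ends, taken modulo these relations, form a nonzero rigid symmetric category. It maps to a tensor category by Section 5, so Theorem 3.3 applies. There is no such rule for $r=10$ and $d=3$, or for $r=4$ and $d=8$. The eigenvalue laws, and the algorithms suggested by ghosts, are of course unaffected.

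\item For $r=3$ the permitted nonzero values of $d$ are exactly $-4/3$, $-1$, $-2/3$, $1$, $2$, $4$ and $8$. Together with $0$, these are the parameters which Landsberg and Manivel (2002) attach to the exceptional series of Lie algebras.

\item We do not treat $d=0$. Nor do we classify all simple Jordan algebras in tensor categories. Among superalgebras there are already simple ones which are not regular metric algebras.
\end{enumerate}

\section{Extensions and the operator $\Psi$}

Let $\mathcal{D}$ be a quotient of $\mathcal{C}[x]$ by a tensor ideal, and let $\phi$ be a scalar of $\mathcal{D}$ which is not nilpotent. There is a homomorphism from $\End_{\mathcal{D}}(\one)$ to an algebraically closed field which does not kill $\phi$. Extend scalars along it and split idempotents. The result is an extension of $\mathcal{C}$ in which $x$ is an element, the relations of $\mathcal{D}$ hold, and $\phi\ne0$. We call this \emph{adjoining} $x$. The same change of scalars, with $\phi=1$, applies to any nonzero $\mathbb{C}$-linear rigid symmetric category.

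We arrange that all our categories contain an odd line $\Pi$ with $\Hom(\one,\Pi)=0$. At the start, we pass faithfully to $\mathbb{Z}/2$-graded objects with the sign rule. After each adjunction, we divide by the tensor ideal generated by the morphisms $\xi:\one\to\Pi$. Since $\xi\otimes\xi=0$, this ideal contains no nonzero scalar. We write $\Pi^j$ for the direct sum of $j$ copies of $\Pi$.

\head{Lemma 5.1} Let $A$ be an object.
\begin{enumerate}
\item If $S^mA\ne0$ for all $m$, then $A$ has a direct summand $\one$ in some extension. If moreover $A$ is orthogonal, then $\<x,x\>$ is not nilpotent, and the summand can be spanned by a unit vector.
\item If $S^jA\ne0$ and $S^{j+1}A=0$, then $\dim A=-j$, and $A\cong\Pi^j$ in some extension.
\end{enumerate}

\head{Proof.} 1) For variables $x\in A$ and $y\in A^*$, the equation $\<y,x\>^m=0$ says that $S^mA=0$. So we can adjoin $x,y$ with $\<y,x\>\ne0$. In the orthogonal case, nilpotence of $\<x,x\>$ would imply that of $\<x,y\>$, by polarization.

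2) The partial trace of the symmetrizer of order $j+1$ is $(\dim A+j)/(j+1)$ times the symmetrizer of order $j$. Hence $\dim A=-j$. In particular, part 1 applies to every object whose dimension is a positive integer. Applying it $j$ times gives $\Pi\otimes A=\one^j\oplus A'$. Finally, $A'$ is a summand of $\Lambda^{j+1}(\Pi\otimes A)=0$. \hfill$\square$

\vspace{3mm}
Thus any nonzero object $A$ acquires a summand $\one$ or $\Pi$ in some extension. We call this \emph{securing} $A$. From then on $A$ stays nonzero in all extensions, and $\phi\otimes\id_A=0$ implies $\phi=0$.

The elements of a Jordan algebra $J$ in $\mathcal{C}[x,y,\ldots]$ form an ordinary Jordan algebra, and this algebra contains the variables. So the identities of ordinary Jordan algebras are valid for $J$. We use the following ones; see Jacobson (1968) or McCrimmon (2004).

\begin{itemize}
\item[(J1)] Powers associate. The operator $[\LL(x),\LL(y)]$ is a derivation. The derivative of $(e-\theta)^{-1}=\sum\theta^j$ is $\PP((e-\theta)^{-1})$. Also $2\PP(yx,x)=\LL(y)\PP(x)+\PP(x)\LL(y)$.
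\item[(J2)] Orthogonal idempotents $c_i$ with sum $e$ give the Peirce decomposition $J=\bigoplus_{i\le j}J_{ij}$, which is orthogonal. We have $J_{ij}^2\subset J_{ii}+J_{jj}$, and $J_{ij}J_{jl}\subset J_{il}$ for $i\ne l$. Spaces with disjoint indices have product zero. For an idempotent $c$, the operator $\PP(c)$ is the projection onto a subalgebra $J_c$ with unit $c$, and $\PP(y)=\PP(c)\PP(y)\PP(c)$ for $y\in J_c$.
\item[(J3)] If $y\in J_c$, then $\LL(y^2)=2\LL(y)^2$ on the $\frac12$-eigenspace of $\LL(c)$. Moreover $\LL(y)$ commutes with $\LL(y')$ for $y'\in J_{e-c}$.
\item[(J4)] If $u\in J_{12}$, the components $(u^2)_i\in J_{ii}$ satisfy $(u^2)_1u=(u^2)_2u$ and $\PP(u)c_1=(u^2)_2$. Each has trace $\frac12\<u,u\>$. If $m^2=e$, then $\PP(m)$ is an automorphism and $\LL(m)^3=\LL(m)$.
\end{itemize}

The last identity of (J1) says that $\Psi$ commutes with the action of $\LL(y)$ on $S^2J$. Acting twice on $e\otimes e$ produces first $y\otimes e+e\otimes y$ and then, modulo tensors of that form, $2y\otimes y$. Consequently
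\begin{equation}\label{cyc}
\text{a polynomial in $\Psi$ which kills $e\otimes e$ is zero.}
\end{equation}

\head{Proposition 5.2} Let $J\ne0$ be regular. In some extension, $J$ is nonzero and, after rescaling its trace, has a type $(r,d)$ with $d\ne0$.

\head{Proof.} If $(\tr x)^m=0$, then $e^{\otimes m}=0$, so $J^{\otimes m}=0$. This would force $J=0$, because a self-dual object is a summand of its odd tensor powers. We can therefore adjoin an element $\theta_0$ with $\tr\theta_0=1$.

1) \emph{Operators which commute with inner derivations.} Put
$$R(x,y,u,v)=\<[\LL(x),\LL(y)]u,v\>=\<yu,xv\>-\<xu,yv\>.$$
Then $R(x,y,u,v)=R(u,v,x,y)$ and
\begin{equation}\label{bianchi}
R(x,y,u,v)+R(y,u,x,v)+R(u,x,y,v)=0.
\end{equation}
Let $C$ be self-adjoint and commute with all $[\LL(x),\LL(y)]$. Then $C$ can be moved between the last two arguments of $R$, and so between the first two as well. Apply $C_x+C_y-C_u-C_v$ to (\ref{bianchi}), where the subscript names the variable acted on. The second and third terms are killed, and the first gives $(C_x-C_u)R=0$. So $C$ moves freely among the four arguments of $R$.

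Define
$$Bx=\sum[\LL(x),\LL(x_\alpha)]x^\alpha,\qquad z_C=\sum(Cx_\alpha)x^\alpha.$$
By what precedes, $CB=\LL(z_C)-\sum\LL(Cx_\alpha)\LL(x^\alpha)$. Since $\Psi(C)=\sum\PP(Cx_\alpha,x^\alpha)$, we get
\begin{equation}\label{psiC}
\Psi(C)=\LL(z_C)-2CB.
\end{equation}
The operator $B$ is self-adjoint and $Be=0$. Inner derivations preserve the product and the form. Hence they commute with $B$ and kill $z_C$. By the symmetry of $R$, it follows that $z_C$ is central, that is, $\LL(z_C)$ commutes with every $\LL(x)$.

The operator $B$ and the $\LL(z)$ with $z$ central generate a commutative algebra $\mathcal{A}$. It is stable under $\Psi$ by (\ref{psiC}). As $J$ is regular, $\Psi^{-1}$ is a polynomial in $\Psi$, so $e\otimes e=\Psi^{-1}(\id)$ belongs to $\mathcal{A}$. In particular $e\otimes e$ commutes with $\LL(z)$ for central $z$. Evaluation at $\theta_0$ gives $z\in\KK e$. Hence
\begin{equation}\label{fB}
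e\otimes e=f(B)
\end{equation}
for a polynomial $f$ over $\KK$. Evaluation at $e$ gives $f(0)=\tr e$.

2) \emph{An identity for $B$.} Put $T(x,y,w)=\<xy,w\>$ and
$$x*y=\sum R(x,x_\alpha,y,x_\gamma)\,x^\alpha x^\gamma.$$
This product is commutative and satisfies $Bx*y=x*By$. Write the invariance of $T$ under $[\LL(x),\LL(x_\alpha)]$ at the point $(x^\alpha,y,w)$, and sum over $\alpha$:
$$T(Bx,y,w)+\<x*y,w\>+\<x*w,y\>=0.$$
Let $\beta_i$ be the action of $B$ on the $i$th argument of $T$. This equation and its permutations give $(\beta_1+\beta_2-\beta_3)T=-2\<x*y,w\>$. So $T$ is killed by
$$g=(\beta_1-\beta_2)(\beta_1+\beta_2-\beta_3)\quad\text{and by}\quad g'=(\beta_2-\beta_3)(\beta_2+\beta_3-\beta_1).$$
Now $(\beta_2+\beta_3)g-(\beta_1-\beta_2)g'=2\beta_1\beta_2(\beta_1-\beta_2)$. Therefore
\begin{equation}\label{BB}
(B^2x)(By)=(Bx)(B^2y).
\end{equation}

3) \emph{$B$ is a combination of $\id$ and $e\otimes e$.} Suppose first that $\tr e=0$. Then $e=f(B)\theta_0$ has the form $By$, and (\ref{BB}) gives $B^2=0$. So (\ref{fB}) becomes $e\otimes e=f'(0)B$, where necessarily $f'(0)\ne0$.

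Suppose now that $\tr e\ne0$. Then $J=\KK e\oplus e^\perp$, and (\ref{fB}) shows that $B$ is invertible on $e^\perp$. Restrict all variables to $e^\perp$. By (\ref{BB}), $B$ moves freely among the arguments of $T$. If $x\circ y$ is the projection of $xy$ on $e^\perp$, then $B$ moves freely among the four arguments of $\<y\circ u,x\circ v\>$. The same is true of $R$, and hence, by subtraction, of
$$\<y,u\>\<x,v\>-\<x,u\>\<y,v\>.$$
Moving $B$ from $x$ to $v$ gives $B\otimes\id=\id\otimes B$ on $e^\perp\otimes e^\perp$. If $e^\perp\ne0$, secure it and compress the second factor to a line. This shows that $B$ is a scalar on $e^\perp$.

4) By (\ref{psiC}), $\Psi^2(e\otimes e)=\Psi(\id)$ is now a combination of $\Psi(e\otimes e)$ and $e\otimes e$. By (\ref{cyc}), the minimal polynomial of $\Psi$ has degree at most two. Its roots are nonzero, and we rescale the trace to make one of them equal to $1$. If the degree is one, any $d\ne0$ will do. \hfill$\square$

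\head{Proposition 5.3} Let $J$ have type $(r,d)$. Then $\dim J=r+d'r(r-1)$. If $c$ is an idempotent, $J_c$ has type $(\tr c,d)$. If $c_1,c_2$ are orthogonal idempotents, then
\begin{equation}\label{dim}
\dim J_{12}=d\,\tr c_1\,\tr c_2.
\end{equation}

\head{Proof.} By (\ref{cyc}), the relation on $\Psi$ in (\ref{type}) is equivalent to
\begin{equation}\label{psiid}
\sum\PP(x_\alpha,x^\alpha)=d'\,e\otimes e+(1-d')\,\id.
\end{equation}
Apply this to $e$ and take $\mathrm{tr}$ to get $\dim J$. By (J2), $\Psi$ restricts on $S^2J_c$ to the corresponding operator of $J_c$. Finally, $J_{c_1+c_2}=J_{c_1}\oplus J_{12}\oplus J_{c_2}$. \hfill$\square$

\head{Examples.} We check the table of Section 3. For orthogonal $E$ and $\mathrm{tr}=\mathrm{Tr}_E$, the operator $\Psi$ sends $x_{ij}x_{kl}$ to $\frac12(x_{ik}x_{jl}+x_{il}x_{jk})$. Hence $2\Psi^2=1+\Psi$. The symplectic case follows from (\ref{dual}) on replacing $E$ by $\Pi\otimes E$. On $E\otimes E^*$, the operator $\Psi$ exchanges two indices, so $\Psi^2=1$.

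On a spin factor with $\tr e=2$, let $S$ be $1$ on $e$ and $-1$ on $E$. Then $\Psi(A)=A-\frac12\Tr(SA)S$, which gives $d=\dim E-1$. The Albert algebra is covered by Theorem 5.2 of L.-W.

On $D_t$, put $d'=-t$, $\tr c_1=1$ and $\tr c_2=1/t$. The left side of (\ref{psiid}) sends $c_1$ to $c_1+d'c_2$ and $c_2$ to $-c_1-d'c_2$. It acts by $1-d'$ on the odd part. This agrees with the right side.

For $K_{10}$ we use the description of Benkart and Elduque (2002). Under its derivations, this simple superalgebra is the sum of $\KK e$ and an irreducible module of dimension $5|4$. The projection on $\KK e$ kills associators, since they are values of derivations. So it makes $K_{10}$ metric. By Schur's lemma, $\Psi(\id)$ is a combination of $\id$ and $e\otimes e$, and so $\Psi$ satisfies a quadratic equation. There are idempotents $c_1,c_2,c_3$ with sum $e$ and $J_{ii}=\KK c_i$, such that $J_{12}$ has dimension $3|0$ and $J_{13}$, $J_{23}$ have dimension $0|2$. Normalize $\tr c_1=1$, so that $1$ is an eigenvalue of $\Psi$. By (J4), $\tr c_2=1$. Then (\ref{dim}) gives $d=3$ and $\tr c_3=-2/3$.

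\section{Idempotents: the Wishart law of rank one}

In this section $J\ne0$ has type $(r,d)$ with $d\ne0$. We call an idempotent $c$ \emph{minimal} if $\tr c\ne0$ and if the orthogonal complement $O$ of $c$ in $J_c$ is isomorphic to $\Pi^j$ for some $j\ge0$. Since $\Hom(\one,\Pi)=0$, the product $O\otimes O\to O$ then vanishes, and $J_c$ is a spin factor.

\head{Lemma 6.1} In some extension, $J$ has a minimal idempotent.

\head{Proof.} Consider the Wishart law with shape $d'$, given by $\Phi(\theta)=\det(e-\theta)^{-d'}$. With $m=(e-\theta)^{-1}$, we get from (J1)
\begin{equation}\label{Phi}
\Phi'=d'\,\Phi\,m,\qquad\Phi''=d'\,\Phi\,(\Psi+d')(m\otimes m).
\end{equation}
Hence $(\Psi-1)\Phi''=0$. So the expectation for this law vanishes on the tensor ideal $I$ of $\mathcal{C}[x]$ generated by
$$(\Psi-1)(x\otimes x)=\PP(x)-x\otimes x.$$

\textsc{Case A:} $\tr x$ is not nilpotent modulo $I$. Adjoin $x$ and put $c=x/\tr x$. Then $\PP(c)=c\otimes c$ and $\tr c=1$. So $c^2=\PP(c)e=c$ and $J_c=\KK c$.

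\textsc{Case B:} $(\tr x)^N\in I$ for some $N$. Since $\Psi$ commutes with the action of $\LL(y)$, the formal substitution $x\mapsto\exp(\LL(y))x$ preserves $I$. So the coefficients of the series $\<\exp y,x\>^N$ lie in $I$. Substituting $y=\log(e+\theta)$ gives $\<\theta,x\>^N\in I$. All moments of order at least $N$ therefore vanish, and $\Phi$ is a polynomial. This has three consequences, which hold in every extension.
\begin{itemize}
\item For an element $x$, the series $\Phi(sx)(e-sx)^{-1}$ is a polynomial in the scalar $s$, by (\ref{Phi}). The vanishing of a high coefficient is a monic equation for $x$ over $\KK$.
\item For an idempotent $c$, we have $\Phi(sc)=(1-s)^{\nu(c)}$ with $\nu(c)=-d'\tr c$. This is a polynomial, and so is its product with $e+sc/(1-s)$. Hence $\nu(c)$ is a positive integer if $c\ne0$.
\item For a nilpotent element $y$, $\Phi(sy)$ is both a polynomial and the exponential of a polynomial. It is therefore constant, and $\tr y^j=0$ for all $j\ge1$.
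\end{itemize}
Among the nonzero idempotents of $J$ in all extensions, choose $c$ with $\nu(c)$ least. Write $J_c=\KK c\oplus O$, and suppose that $O$ contains a unit vector $x$ in a further extension. The algebra generated by $c$ and $x$ is commutative, associative and of finite dimension over $\KK$. By the choice of $c$, its only idempotents are $0$ and $c$. So $x=\xi c+y$ with $\xi\in\KK$ and $y$ nilpotent. From $\tr x=0$ we get $\xi=0$, and then $\tr x^2=0$, a contradiction. By Lemma 5.1, $O\cong\Pi^j$ in some extension. \hfill$\square$

\head{Lemma 6.2} If $c_1$ and $c_2$ are orthogonal minimal idempotents, then $J_{c_i}=\KK c_i$ and $\tr c_i\in\{1,-1/d'\}$.

\head{Proof.} We may assume that $e=c_1+c_2$. Write $J_{c_i}=\KK c_i\oplus O_i$ and suppose that $O_1\ne0$. The object $M=J_{12}$ has nonzero dimension by (\ref{dim}). For $y\in J_{11}$ or $y\in J_{22}$, let $\sigma(y)$ be the restriction of $2\LL(y)$ to $M$. By (J3),
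\begin{equation}\label{weyl}
\sigma(u)\sigma(u')+\sigma(u')\sigma(u)=2\<u,u'\>/\tr c_1\qquad(u,u'\in O_1).
\end{equation}
As $O_1$ is odd, the sign rule turns (\ref{weyl}) into the canonical commutation relations on the ordinary vector space $\mathcal{M}=\Hom(\one\oplus\Pi,M)$. So $\mathcal{M}$ is a module over a Weyl algebra, and it has no nonzero submodule of finite dimension. This is true in every extension, and it excludes $M\cong\Pi^j$.

By Lemma 5.1 we can therefore adjoin $m\in M$ with $\<m,m\>\ne0$. The $O_i$ have no nonzero elements, so $m^2=\alpha_1c_1+\alpha_2c_2$. By (J4), $\alpha_1=\alpha_2\ne0$, and we normalize $m^2=e$. The automorphism $x\mapsto\bar x=\PP(m)x$ fixes $m$ and exchanges $J_{11}$ and $J_{22}$. Since $\PP(m)\LL(m)=\LL(m)$, we have $\sigma(\bar u)m=\sigma(u)m$. By (J3), $\sigma(\bar u)$ commutes with $\sigma(u')$. Hence, for $u_1,\ldots,u_4\in O_1$,
$$y=\sigma(u_1)\sigma(u_2)\sigma(u_3)\sigma(u_4)m\quad\text{has}\quad\bar y=\sigma(u_4)\sigma(u_3)\sigma(u_2)\sigma(u_1)m.$$
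The reversal takes six transpositions. So, by (\ref{weyl}), $\bar y-y$ is a combination of shorter words applied to $m$. On the other hand $y+\bar y=2m(my)$. As $O_1^{\otimes4}$ is even, $my$ has no component in $O_1$ or $O_2$, and $y+\bar y$ is a multiple of $m$. The words of length at most three thus span the submodule of $\mathcal{M}$ generated by $m$. This submodule is nonzero and has finite dimension, which is impossible.

So $O_1=0$, and likewise $O_2=0$. Then $\PP(c_i)=c_i\otimes c_i/\tr c_i$, and $1/\tr c_i$ is an eigenvalue of $\Psi$. \hfill$\square$

\section{The classification: two idempotents of equal trace}

\head{Proposition 7.1} Let $J$ have type $(r,d)$ with $d\ne0$. Let $c_1,c_2$ be orthogonal idempotents of trace $1$ with $J_{c_i}=\KK c_i$. Then, in some extension, one of the following holds:
\begin{enumerate}
\item $r=2$ and $J$ is a spin factor;
\item $d\in\{1,2,4\}$ and $J$ is the corresponding matrix algebra;
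\item $(r,d)=(4/3,3)$ and $J\cong K_{10}$;
\item $(r,d)=(3,8)$ and $J$ is the Albert algebra.
\end{enumerate}

\head{Proof.} Put $c_0=e-c_1-c_2$, $U=J_{12}$, $M_i=J_{i0}$ and $M=M_1\oplus M_2$. By (\ref{dim}),
\begin{equation}\label{dims}
\dim U=d,\qquad\dim M_1=d(r-2).
\end{equation}
For $y\in J_{00}$, let $\sigma(y)$ be the restriction of $2\LL(y)$ to $M$. If $\sigma(y)=0$, then $\PP(c_1,y)=0$. Since $\Psi$ is invertible, this gives
\begin{equation}\label{inj}
\sigma(y)=0\ \Longrightarrow\ y=0.
\end{equation}
If $M=0$, it follows that $J_{00}=0$, and we are in case 1. From now on $M\ne0$, and we secure it.

1) \emph{A Clifford module.} For $u\in U$ we have $u^2=\frac12\<u,u\>(c_1+c_2)$. Let $\gamma(u)$ be the restriction of $\sqrt8\,\LL(u)$ to $M$. It is self-adjoint and exchanges $M_1$ and $M_2$. By (J3), it commutes with $\sigma(J_{00})$ and satisfies $\gamma(u)^2=\<u,u\>$. For an operator $A$ on $M$, put
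$$A^\flat=\sum\gamma(u_\alpha)A\gamma(u^\alpha).$$
Let $v\in M_1$ and $w\in M_2$. Then $vw=\sum\<u^\alpha v,w\>u_\alpha$. Also, (J3) for the idempotent $c_1+c_0$ gives $2v(vw)=(v^2)_0w$. Hence
\begin{equation}\label{fierz}
(v\otimes v)^\flat=2\sigma((v^2)_0)\quad\text{on }M_2.
\end{equation}
The same holds with $M_1$ and $M_2$ exchanged. Thus, if $A$ is self-adjoint and preserves $M_1$ and $M_2$, then $A^\flat$ commutes with all products $\gamma(u)\gamma(u')$. Since $\id^\flat=d\,\id$, we obtain
\begin{equation}\label{flat}
A^{\flat\flat\flat}=d^2A^\flat.
\end{equation}

2) \emph{The values of $d$.} Let $\gamma_j(v_1,\ldots,v_j)$ be the average of the signed products of $\gamma(v_1),\ldots,\gamma(v_j)$ in all orders. The Clifford relation gives the usual formulas
$$\gamma_j^\flat=(-1)^j(d-2j)\gamma_j,\qquad\sum\gamma(u^\alpha)\gamma_{j+1}(u_\alpha,\cdot)=(d-j)\gamma_j.$$
If $4$ divides $j$, then $\gamma_j$ is self-adjoint, and (\ref{flat}) becomes
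$$j(d-j)(d-2j)\gamma_j=0.$$
So $\gamma_4=0$ if $d\notin\{4,8\}$, while $\gamma_{12}=0$ if $d\in\{4,8\}$. Since $\gamma_0=\id_M\ne0$, there is a first $j$ with $\gamma_j\neq0$ and $\gamma_{j+1}=0$. The second formula gives $d=j$. We conclude that
$$d\in\{1,2,3,4,8\},\qquad\gamma_{d+1}=0.$$
By Lemma 5.1 we adjoin orthonormal vectors $u_1,\ldots,u_d$ to $U$. For $u$ in their orthogonal complement,
$$\gamma(u_1)\cdots\gamma(u_d)\gamma(u)=\gamma_{d+1}(u_1,\ldots,u_d,u)=0.$$
So $\gamma(u)=0$, and $\<u,u\>\id_M=0$. As $M$ is secured, the complement is zero, and $U=\one^d$.

3) \emph{The module determines the algebra.} Let $I_i$ be the restriction of $\gamma(u_1)\gamma(u_i)$ to $M_1$. Then $I_1=\id$, and $I_2,\ldots,I_d$ are skew-adjoint, anticommute and have square $-1$. These operators determine the Clifford module $M$, because $\gamma(u_1)$ identifies $M_2$ with $M_1$. For self-adjoint $A$ on $M_1$, put $A^\natural=\sum_iI_iAI_i^{-1}$. By (\ref{fierz}),
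\begin{equation}\label{nat}
(v\otimes v)^\natural=2\sigma((v^2)_0)\quad\text{on }M_1.
\end{equation}
The conjugations by $I_2,\ldots,I_d$ are commuting involutions of $S^2M_1$. On a joint eigenspace where $s$ of them equal $-1$, we have $A^\natural=(d-2s)A$. But (\ref{nat}) shows that $A^\natural$ commutes with all the $I_i$. Therefore
\begin{equation}\label{signs}
\text{only the eigenspaces with $s=0$ or $s=d/2$ can be nonzero.}
\end{equation}
Let $H$ be the eigenspace with $s=0$. The map $\sigma$, restricted to $M_1$, sends $J_{00}$ to $H$. It has a section, by (\ref{nat}) and because $A^\natural=dA$ on $H$. By (\ref{inj}) it is an isomorphism, and by (J3) it preserves the Jordan product.

We have obtained
$$J=\KK c_1\oplus\KK c_2\oplus\one^d\oplus M_1\oplus M_2\oplus H,$$
and all the products are now known. The spaces $U$ and $H$ act on $M$ through $\gamma$ and $\sigma$. The product $M_1M_2\subset U$ is adjoint to the action of $U$. Squares in $M_1$ and $M_2$ are given by (J4) and (\ref{fierz}), which also fix the trace on $H$. Hence $J$ is determined up to isomorphism by the orthogonal object $M_1$ and the operators $I_i$.

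4) \emph{The possible modules.} Note that $M_1\ne0$.

\textsc{Case $d=1$.} The object $M_1=F$ has no further structure. These are the data of $\Herm(\one^2\oplus F)$.

\textsc{Case $d=2$.} The two eigenspaces of $I_2$ are isotropic and dual to each other, so $M_1=F\oplus F^*$. These are the data of $E\otimes E^*$ with $E=\one^2\oplus F$.

\textsc{Case $d=3$.} The operators $I_2,I_3$ generate the algebra of $2\times2$ matrices, with its symplectic involution. So $M_1=\KK^2\otimes F$ with $F$ symplectic. If $G$ is skew-adjoint on $F$, then $I_2\otimes G$ is self-adjoint and has $s=1$. It vanishes by (\ref{signs}). This says that $S^2F=0$, and Lemma 5.1 gives $F\cong\Pi$ in an extension. The data are thus unique. Since $K_{10}$ satisfies the hypotheses of this case, $J\cong K_{10}$. By (\ref{dims}), $r=4/3$.

\textsc{Cases $d=4$ and $d=8$.} The product $\epsilon=I_2\cdots I_d$ is a self-adjoint involution which commutes with the $I_i$. Let $M_+$ and $M_-$ be its eigenspaces. As $d/2$ is even, (\ref{signs}) shows that every self-adjoint operator commutes with $\epsilon$. So $M_+\otimes M_-=0$. Secure one of the two which is nonzero; the other then vanishes. Changing the sign of $u_d$ if necessary, we get $\epsilon=1$.

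If $d=4$, the $I_i$ now generate the $2\times2$ matrices, and $M_1=\KK^2\otimes F$ with $F$ symplectic. These are the data of $\Herm(\one^4\oplus F)$, where $\one^4$ is symplectic.

If $d=8$, the $I_i$ generate the $8\times8$ matrices with their orthogonal involution, and $M_1=\KK^8\otimes F$ with $F$ orthogonal. If $G$ is skew-adjoint on $F$, then $I_2\otimes G$ is self-adjoint and has $s=6$. It vanishes by (\ref{signs}). So $\Lambda^2F=0$, and Lemma 5.1, applied to $\Pi\otimes F$, gives $F\cong\one$ in an extension. The data are again unique, and $J$ is the Albert algebra. By (\ref{dims}), $r=3$. \hfill$\square$

\head{Proof of Theorems 3.2 and 3.3.} By Proposition 5.2 it is enough to consider $J\ne0$ of type $(r,d)$ with $d\ne0$. Lemma 6.1 gives a minimal idempotent $c_1$. Its trace is nonzero, so $J$ stays nonzero in all later extensions.

Suppose that $c_1=e$, so that $J=\KK e\oplus O$ is a spin factor. If $O=0$, then $1/r$ is an eigenvalue of $\Psi$, and $r\in\{1,-2/d\}$. If $O\ne0$, then $\Psi$ acts by $2/r$ on $e\otimes u+u\otimes e$ for $u\in O$, and $r\in\{2,-4/d\}$.

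Suppose that $c_1\ne e$. Apply Lemma 6.1 to $J_{e-c_1}$ to get $c_2$. If $c_1+c_2\ne e$, apply it once more to get $c_3$. By Lemma 6.2, each $c_i$ satisfies $J_{c_i}=\KK c_i$ and has trace $1$ or $-1/d'$. If two of the traces are equal, Proposition 7.1 applies, possibly after the duality (\ref{dual}). Its four cases and their duals all appear in Theorem 3.3.

There remains the case $e=c_1+c_2$ with distinct traces $t_1=1$ and $t_2=-1/d'$. For $u\in J_{12}$,
$$u^2=\tfrac12\<u,u\>\,(c_1/t_1+c_2/t_2).$$
So (J4) gives $\<u,u\>u=0$, and $\<u,u\>$ is nilpotent. Since $\dim J_{12}=-2$ by (\ref{dim}), Lemma 5.1 gives $J_{12}\cong\Pi^2$ in an extension. Thus $J\cong D_t$ with $t=-d'$, and $r=1-2/d$.

This proves Theorem 3.2 and the necessity in Theorem 3.3. For the sufficiency, the categories $\mathrm{Rep}(O_n)$ of Deligne (2007) contain a nonzero orthogonal object of any given dimension $n\in\mathbb{C}$. The table of Section 3, the algebra $\one$ with trace $1$, and the duality (\ref{dual}) then supply every type in the list. \hfill$\square$

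\section{References}

\topic{Benkart, G. and Elduque, A.} (2002) `A new construction of the Kac Jordan superalgebra.' \textit{Proc. Amer. Math. Soc.} \textbf{130}, 3209--3217.

\topic{Bryc, W. and Pierce, V. U.} (2009) `Duality of real and quaternionic random matrices.' \textit{Electron. J. Probab.} \textbf{14}, 452--476.

\topic{Calabi, E. and Vesentini, E.} (1960) `On compact, locally symmetric K\"ahler manifolds.' \textit{Ann. of Math.} \textbf{71}, 472--507.

\topic{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.

\topic{Cvitanovi\'c, P.} (2008) \textit{Group Theory: Birdtracks, Lie's, and Exceptional Groups.} Princeton University Press.

\topic{Deligne, P.} (2002) `Cat\'egories tensorielles.' \textit{Mosc. Math. J.} \textbf{2}, 227--248.

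\topic{Deligne, P.} (2007) `La cat\'egorie des repr\'esentations du groupe sym\'etrique $S_t$, lorsque $t$ n'est pas un entier naturel.' In \textit{Algebraic Groups and Homogeneous Spaces}, Tata Institute, Mumbai, 209--273.

\topic{Dubbs, A., Edelman, A., Koev, P. and Venkataramana, P.} (2013) `The beta-Wishart ensemble.' \textit{J. Math. Phys.} \textbf{54}, 083507.

\topic{Dumitriu, I. and Edelman, A.} (2002) `Matrix models for beta ensembles.' \textit{J. Math. Phys.} \textbf{43}, 5830--5847.

\topic{Edelman, A.} (2010) `The random matrix technique of ghosts and shadows.' \textit{Markov Process. Related Fields} \textbf{16}, 783--792.

\topic{Gandhi, R., Savage, A. and Zainoulline, K.} (2021) `Diagrammatics for $F_4$.' arXiv:2107.12464.

\topic{Jacobson, N.} (1968) \textit{Structure and Representations of Jordan Algebras.} American Mathematical Society, Providence.

\topic{Jordan, P., von Neumann, J. and Wigner, E.} (1934) `On an algebraic generalization of the quantum mechanical formalism.' \textit{Ann. of Math.} \textbf{35}, 29--64.

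\topic{Kac, V. G.} (1977) `Classification of simple $\mathbb{Z}$-graded Lie superalgebras and simple Jordan superalgebras.' \textit{Comm. Algebra} \textbf{5}, 1375--1400.

\topic{Landsberg, J. M. and Manivel, L.} (2002) `Triality, exceptional Lie algebras and Deligne dimension formulas.' \textit{Adv. Math.} \textbf{171}, 59--85.

\topic{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.

\topic{Letac, G. and Weso{\l}owski, J.} (2010) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' arXiv:1004.3148.

\topic{McCrimmon, K.} (2004) \textit{A Taste of Jordan Algebras.} Springer, New York.

\topic{Rost, M.} (1996) `On the dimension of a composition algebra.' \textit{Doc. Math.} \textbf{1}, 209--214.

\topic{Thurston, D. P.} (2004) `The $F_4$ and $E_6$ families have only a finite number of points.' Unpublished note.

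\topic{Westbury, B.} (2026) `Cubic Jordan algebras are not a series.' arXiv:2606.23555.

\end{document}
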